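# The price of fixed valve set-points in a class of branched water networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In many rural water networks, each tower is filled through an on/off gate and a flow control valve whose set-point is fixed for a season. We ask how to choose these set-points before the refill volumes are known, and how much pumping time is then lost. The networks are branched, with quadratic head losses, constant inlet heads and one fixed group of identical pumps. The benchmark is the optimum of the convex flow model of Bonvin et al., in which valves are modulated freely. With $n$ towers and the best set-points, the worst-case time ratio is $(1+o(1))(3n/2)^{1/3}$ if each gate stays open until its tower is full. It is $(1+o(1))\,n^{1/4}$ if the gates are scheduled, and $\Theta(n^{1/(4k)})$ if the schedule can also choose among $k$ presets per valve. The set-points are explicit, and all bounds have matching lower bounds. The bound previously known, for gates alone, is $\sqrt n$.

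**Keywords:** pump scheduling, branched water networks, flow control valves, threshold control, worst-case analysis

## 1. Introduction

A rural water network typically has one pumping station, which feeds several water towers through a tree of pipes. The towers compete for head: water drawn by one of them increases the friction losses on the way to the others.

Bonvin et al. [1] compute pump schedules for such networks with a convex program that adjusts the inflow of every tower hourly. On their case study, the 16-tower FRD network, they report a 16.9% saving over the utility's practice. The utility opens and closes gates according to level thresholds, and revises the flow admitted by each open gate only twice a year. These fixed flows are named in [1] as one cause of the gap.

This leaves a question open. *Is the loss due to fixing the set-points, or to fixing them at the wrong values?* If the refill volumes were always the same, proportional set-points would lose nothing. When the volumes vary, a low set-point delays a tower that needs much water, while a high one lets it starve the others.

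To isolate the effect of the valves, we assume that: (1) a fixed group of identical pumps runs during the refill, with no bounds on its flow; (2) the towers have constant inlet heads and no backflow, as when they are fed from the top; (3) the hydraulics are steady between switches, and switching is free at any time. The *price* of an operating rule is the ratio of its refill time to the optimum of the convex model, for the best set-points and the worst volumes.

We determine the worst-case price asymptotically, including the leading constant.

- For the open-until-full rule it is $(3n/2)^{1/3}$. It is attained by ranking the towers by the flow each can receive alone, and giving the $j$-th weakest the fraction $(3j/2)^{-1/3}$ of that flow.
- For scheduled gates it is $d^{1/4}$, where $d\le n$ is the depth of the tree.

With $k$ presets per valve, the second price has order $d^{1/(4k)}$.

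The extremal networks have very unequal resistances, and this is necessary. If no path has more than $1.6\times10^5$ times the quadratic resistance of the station, the open-until-full rule is within a factor 2 of the optimum even without set-points.

Section 2 discusses earlier work and Section 3 defines the model. The set-points are constructed in Section 4, the lower bounds follow in Section 5, and Section 6 lists open questions.

## 2. Literature review

Most work on these networks optimizes the operation for a given demand. The program of [1] relies on modulated valves to absorb excess head. Kurian et al. [2] schedule pumps and on/off valves, and Amrutur et al. [3] search for hourly flow limits that meet a nominal demand pattern.

The closest result is due to Kurian and Narasimhan [4]. They compare modulated valves with valves that are either shut or fully open, in trees whose sinks share one potential. For quadratic losses, they bound the time ratio by $\sqrt d$. They obtain the same bound for selfish operation, which corresponds to our open-until-full rule. Das, Kurian and Narasimhan [5] extend the comparison to a class of networks with unequal sink potentials.

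In those comparisons an open valve does not limit the flow. To our knowledge, no worst-case analysis exists for flow limits chosen ahead of the demand. We show that such limits lower the exponent and separate scheduled from selfish operation.

Proposition 1 below is a refinement of the bound of [4]. A main with rapidly growing resistances is the natural extremal example for that bound, and we do not claim it as new. The new point in Section 5 is to defeat *every* choice of set-points. Proposition 3 uses randomized rounding with alteration [6, 7]; see [8] for rounding under convex quadratic constraints.

## 3. A model of the refilling problem

### 3.1. Notation and variables

The network is an arborescence whose leaves are the towers $1,\dots,n$. The path to tower $j$ is $P_j$. For a vector $q\ge0$ of tower inflows, the flow in arc $e$ is $q(e)=\sum_{j:\,e\in P_j}q_j$.

We merge arcs in series, so the depth $d=\max_j|P_j|$ is at most $n$. We write $\mathbf 1_j$ for a unit vector and $|\cdot|$ for the Euclidean norm.

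### 3.2. Potential-flow coupling

As in [1], arc $e$ loses head $\Phi_e(f)=A_ef+B_ef^2$ at flow $f$. We assume $A_e\ge0$ and $B_e>0$.

A group of $p$ pumps, each with curve $A-Bf^2$, supplies head $A-B_0f^2$ at total flow $f$, where $B_0=B/p^2$. We treat it as a constant head followed by a *station arc* with loss $B_0f^2$. This arc begins every path.

Let $H_j>0$ be the head available above the inlet of tower $j$ at zero flow. With modulated valves, the inflows allowed by the model of [1] form the convex, down-closed set
$$K=\{q\ge0:\ L_j(q)\le H_j\ \ \forall j\},\qquad L_j(q)=\sum_{e\in P_j}\Phi_e(q(e)).$$
The *solo capacity* of tower $j$ is $c_j=\max\{t:t\mathbf 1_j\in K\}$.

Now give each valve a set-point $u_j\in(0,\infty]$. As in EPANET [9], a valve holds its set-point when the head permits and otherwise opens fully. A closed tower has $q_j=0$, and an open tower satisfies
$$0\le q_j\le u_j,\qquad q_j>0\Rightarrow L_j(q)\le H_j,\qquad q_j<u_j\Rightarrow L_j(q)\ge H_j.\tag{1}$$
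These are the optimality conditions for minimizing the strictly convex, coercive function $\sum_e\int_0^{q(e)}\Phi_e-\sum_jH_jq_j$ over a box. Each set of open gates therefore determines a unique *state* $q$. An open tower is *starved* if $q_j<u_j$.

With unequal heads, a state may leave $K$, because $L_j$ may exceed $H_j$ at a tower that receives nothing. Our benchmark follows [1] and stays in $K$. With equal heads there is no difference, since the largest loss is attained at a tower that receives water.

### 3.3. Operating rules and their price

Let $V\ge0$, $V\neq0$, be the volumes to deliver. Since $K$ is convex, a constant flow is optimal for modulated valves, and the benchmark time is
$$T^*(V)=\min\{T>0:\ V/T\in K\}.$$
Under the linear power model of [1], the energy of a refill is a multiple of its duration plus a multiple of its total volume. Only the duration can be controlled.

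*Threshold rule.* Every tower with $V_j>0$ opens at time 0 and closes once it has received $V_j$. The refill ends at time $T_{\rm thr}(u,V)$.

*Scheduled gates with $k$ presets.* Each valve has $k$ set-points fixed in advance. A schedule is a finite sequence of states, in each of which every tower is either closed or open at one of its presets. The least time needed to deliver at least $V$ is $T_k(u,V)$.

The prices of a network are
$$\pi_{\rm thr}=\inf_u\sup_V\frac{T_{\rm thr}(u,V)}{T^*(V)},\qquad \pi_k=\inf_u\sup_V\frac{T_k(u,V)}{T^*(V)}.$$
Scaling time and volumes together leaves these ratios unchanged. In the proofs of Section 4 we may thus assume $T^*(V)=1$, so that $V\in K$.

## 4. Towards good set-points

### 4.1. The losses along one path

Fix a tower $i$. Let $v_j\in\mathbb R^{P_i}$ have entry $\sqrt{B_e/H_i}$ for $e\in P_i\cap P_j$, and 0 elsewhere. Then
$$\frac{L_i(q)}{H_i}=\Lambda(q)+|Y(q)|^2,\qquad \Lambda(q)=\sum_{e\in P_i}\frac{A_e\,q(e)}{H_i},\qquad Y(q)=\sum_jq_jv_j.\tag{2}$$

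Let $R_e$ be the sum of the coefficients $B$ from the station arc through arc $e$, and let $\bar R_i=\sum_{e\in P_i}B_e$. Define the *effective depth*
$$D=\max_i\sum_{e\in P_i}\ell_e^2,\qquad \ell_e=\frac{\sqrt{R_e}-\sqrt{R_e-B_e}}{\sqrt{B_e}}.$$
The station arc has $\ell_e=1$. Every other arc has $\ell_e^2=\tanh\big(\tfrac14\ln\frac{R_e}{R_e-B_e}\big)$. Hence
$$1\le D\le\min\Big\{d,\ 1+\tfrac14\ln\frac{\max_i\bar R_i}{B_0}\Big\}.\tag{3}$$
Since $P_i\cap P_j$ is an initial segment of $P_i$, the sum $\sum_{e\in P_i}\ell_ev_j(e)$ telescopes to $|v_j|$. The triangle and Cauchy–Schwarz inequalities then give, for $q\ge0$,
$$|Y(q)|\le\sum_jq_j|v_j|\le\sqrt D\,|Y(q)|.\tag{4}$$

Consider now a schedule $q(t)$ of duration $T$ that delivers $V\in K$ and keeps gate $i$ open throughout. Under the threshold rule, the last tower to close has this property.

Let $E$ be the set of times at which $i$ is starved, and $T_E$ its measure. For $t\in E$, scale $q(t)$ down to a vector $y(t)$ with $L_i(y(t))=H_i$. Put $W=\int_Ey\,dt$. Then $W\le V$, so $W\in K$. Integrating (2) gives
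$$T_E=\Lambda(W)+\int_E|Y(y)|^2dt,\qquad\text{with } |Y(y(t))|\le1.\tag{5}$$

**Proposition 1.** *Without set-points ($u_j=\infty$ for all $j$), the threshold rule satisfies $T_{\rm thr}\le\max\{2,\sqrt D\}\,T^*$.*

*Proof:* An open tower is always starved, so $T=T_E$. Let $\sigma=|Y(W)|\le1$, so that $\Lambda(W)\le1-\sigma^2$. By (4),
$$\int_E|Y(y)|^2dt\le\int_E|Y(y)|\,dt\le\sum_jW_j|v_j|\le\sqrt D\,\sigma.$$
Thus $T\le1-\sigma^2+\max\{2,\sqrt D\}\,\sigma$. The right side is largest at $\sigma=1$. ■

The factor 2 announced in the introduction follows from (3), since $e^{12}>1.6\times10^5$.

### 4.2. Set-points for the threshold rule

With small set-points, tower $i$ can be starved only by many towers at once. Different starved states must then overlap, which makes the volumes they deliver costly for the benchmark too. The following lemma quantifies this.

**Lemma 1.** *Let $w_1,\dots,w_n$ be vectors with nonnegative entries. Suppose that $0\le y_j(t)\le u_j<\infty$ and that $X(t)=\sum_jy_j(t)w_j$ satisfies $|X(t)|\le1$ on $E$. Then*
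$$\int_E|X|^2dt\le\Big(\sum_ju_j|w_j|\Big)^{1/2}\,\Big|\int_EX\,dt\Big|.$$

*Proof:* Put $W_j=\int_Ey_j\,dt$, $\bar X=\int_EX\,dt$ and $\tau_j=\int_Ey_j\langle w_j,X\rangle\,dt$. The left side equals $\sum_j\tau_j$.

From $|X|\le1$ we get $\tau_j\le|w_j|W_j$. From $y_j\le u_j$ and $\langle w_j,X\rangle\ge0$ we get $\tau_j\le u_j\langle w_j,\bar X\rangle$. Taking the geometric mean,
$$\tau_j\le(u_j|w_j|)^{1/2}\,(W_j\langle w_j,\bar X\rangle)^{1/2}.$$
Sum over $j$, apply Cauchy–Schwarz, and use $\sum_jW_j\langle w_j,\bar X\rangle=|\bar X|^2$. ■

For the uniform choice $u_j=c_j/s$, the lemma gives $T_E\le1+\sqrt{n/s}$, and tower $i$ spends time at most $s$ at its set-point. Taking $s=n^{1/3}$ already yields the exponent $1/3$.

The optimal constant needs two more observations. A tower is delayed mainly by stronger towers, so weak towers should get larger fractions. Also, the starved and unstarved periods draw on a common head budget.

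**Proposition 2.** *Number the towers so that $c_1\le\dots\le c_n$, and set*
$$u_j=a_jc_j,\qquad a_j=(3j/2)^{-1/3},\qquad \lambda=(3n/2)^{1/3}.$$
*Every schedule that delivers exactly $V$ and keeps some gate open throughout has duration*
$$T\le\big(\lambda+\sqrt{2\lambda}+2\big)\,T^*(V).$$
*In particular, $\pi_{\rm thr}\le\lambda+\sqrt{2\lambda}+2$.*

*Proof:* Let gate $i$ stay open, and use the notation of (5). Fix $\theta>0$ and put $\rho=\theta^2H_i/c_i^2$. Split off the first $\rho$ units of resistance along $P_i$:
$$B'_e=\min\{R_e,\rho\}-\min\{R_e-B_e,\rho\},\qquad B''_e=B_e-B'_e.$$
Define $v'_j$, $Y'$ and $Y''$ from these coefficients as in (2). Then $|Y|^2=|Y'|^2+|Y''|^2$ and $\sum_{e\in P_i}B'_e\le\rho$.

*Downstream part.* Suppose $B''\ne0$, and let $e$ be the first arc of $P_i$ with $B''_e>0$. Flows do not increase along $P_i$, and $\bar R_ic_i^2\le H_i$. Hence $|Y''(y)|^2\le|Y''(y)|\le y(e)/c_i$. Also $\rho W(e)^2\le R_eW(e)^2\le L_i(W)\le H_i$, so $W(e)\le c_i/\theta$. Therefore
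$$\int_E|Y''(y)|^2dt\le1/\theta,\tag{6}$$
which also holds if $B''=0$.

*Upstream part.* Every $j$ has $c_j|v'_j|\le1$, because $c_j\mathbf 1_j\in K$. For $j\le i$ we also have $c_j|v'_j|\le c_i\sqrt{\rho/H_i}=\theta$. By concavity, $a_j\le(3j/2)^{2/3}-(3(j-1)/2)^{2/3}$. Summing,
$$\sum_ju_j|v'_j|\le\theta\sum_{j\le i}a_j+\sum_{j>i}a_j\le(1+\theta)\lambda^2-a_i^{-2}=:G.$$
Lemma 1 gives
$$\int_E|Y'(y)|^2dt\le\sqrt G\,|Y'(W)|.\tag{7}$$

*Common budget.* Let $x=a_i(T-T_E)$. Outside $E$, tower $i$ receives the volume $xc_i$. Hence $W+xc_i\mathbf 1_i\le V$ lies in $K$, and $x\le1$.

Choose a tower $l$ with $L_l(c_i\mathbf 1_i)=H_l$, and let $C=P_i\cap P_l$. Then $H_l=\sum_{e\in C}\Phi_e(c_i)\le H_i$. Each $\Phi_e$ is superadditive and satisfies $\Phi_e(xc_i)\ge x^2\Phi_e(c_i)$. The constraint of tower $l$ therefore gives
$$\sum_{e\in C}\Phi_e(W(e))\le(1-x^2)H_l.\tag{8}$$
So the arcs of $C$ contribute at most $1-x^2$ to $|Y'(W)|^2$.

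An arc $e\in P_i\setminus C$ has $W(e)\le c_i$. Otherwise every arc of $C$ would carry more than $c_i$, contradicting (8). These arcs contribute at most $\rho c_i^2/H_i=\theta^2$ in total. Thus
$$|Y'(W)|^2+x^2\le1+\theta^2.\tag{9}$$

Combine (5)–(7) with $\Lambda(W)\le1$, then apply Cauchy–Schwarz and (9):
$$T\le1+\frac1\theta+\sqrt G\,|Y'(W)|+\frac{x}{a_i}\le1+\frac1\theta+\lambda\sqrt{(1+\theta)(1+\theta^2)}.$$
The last square root is at most $1+\theta/2+\theta^2/2$. Taking $\theta=\sqrt{2/\lambda}$ gives the claim. ■

The other gates may close and reopen arbitrarily in this proof. The bound thus also applies to any interval of hysteresis operation during which one gate stays open.

### 4.3. Set-points for scheduled gates

A schedule can keep large inflows apart in time. We open the gates independently at random, close the towers that lack head, and read the probabilities as time shares.

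**Proposition 3.** *Let $\beta=D^{1/(4k)}$. Put $\mu=\beta$ if $k=1$, and $\mu=\sqrt2\,\beta$ if $k\ge2$. Let $s=\mu+5+\sqrt{5(\mu+5)}$, and give tower $j$ the presets $bc_j/s$ for the levels $b\in\{1,\beta^{-2},\dots,\beta^{-2(k-1)}\}$. Then every $V$ can be delivered exactly in time at most*
$$\big(\sqrt{\mu+5}+\sqrt5\big)^2\,T^*(V),$$
*by a schedule in which no open tower is starved.*

*Proof:* Let $x_j=V_j/c_j\le1$, and let $b_j$ be the smallest level that is at least $x_j$. The lowest level is $\beta^2D^{-1/2}$, so
$$b_j\le\beta^2(x_j+D^{-1/2}).\tag{10}$$
Take independent variables $\xi_j\in\{0,b_j\}$ with mean $x_j$, and put $y_j=\xi_jc_j/s$. Open tower $j$ at preset $y_j$ if $y_j>0$ and $L_j(y)\le H_j$, and close it otherwise. Removing flows only reduces losses, so by (1) each open tower receives exactly $y_j$.

Fix $i$ with $x_i>0$, and condition on $\xi_i=b_i$. In the notation of (2), put $w_j=c_jv_j$ and $\alpha_j=\Lambda(c_j\mathbf 1_j)$. Since $c_j\mathbf 1_j$ and $V$ lie in $K$,
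$$\alpha_j+|w_j|^2\le1,\qquad \sum_jx_j\alpha_j+\Big|\sum_jx_jw_j\Big|^2\le1.\tag{11}$$
All products $\langle w_j,w_l\rangle$ are nonnegative, $\xi_i\le1$ and $s\ge1$. Expanding (2) therefore gives $L_i(y)/H_i\le\Delta/s^2+F/s$, where
$$\Delta=\sum_{j\ne i}\xi_j^2|w_j|^2,$$
$$F=\big(\alpha_i+|w_i|^2\big)+\Big(\sum_{j\ne i}\xi_j\alpha_j+\sum_{\substack{j,l\ne i\\ j\ne l}}\xi_j\xi_l\langle w_j,w_l\rangle\Big)+2\sum_{j\ne i}\xi_j\langle w_i,w_j\rangle.$$
By independence and (11), the three terms of $F$ have means at most 1, 1 and 2.

Next, $\mathbb E\Delta\le\sum_jx_jb_j|w_j|^2$. By (4) and (11),
$$\sum_jx_j|w_j|^2\le\sum_jx_j|w_j|\le\sqrt D,\qquad \sum_jx_j^2|w_j|^2\le1.$$
For $k=1$ this gives $\mathbb E\Delta\le\sqrt D=\mu^2$. For $k\ge2$, together with (10), it gives $\mathbb E\Delta\le2\beta^2=\mu^2$.

The summands of $\Delta$ are independent and lie in $[0,1]$, so $\operatorname{Var}\Delta\le\mu^2$. Hence $\mathbb E(\Delta-\mu^2)^+\le\mu\le s$, and
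$$\mathbb E\big(L_i(y)/H_i-\mu^2/s^2\big)^+\le5/s.$$
By Markov's inequality, the conditional probability that $L_i(y)>H_i$ is at most $5s/(s^2-\mu^2)\le5/(s-\mu)$.

The unconditional mean inflow of tower $i$ is thus at least $(V_i/s)\big(1-5/(s-\mu)\big)$. Run each outcome for a time proportional to its probability, with total duration
$$\frac{s(s-\mu)}{s-\mu-5}=\big(\sqrt{\mu+5}+\sqrt5\big)^2.$$
Every tower receives at least its volume. Closing a tower once it is served leaves the others at their presets, so the delivery can be made exact. ■

The schedule need not be long. The linear program that assigns durations to these states has $n$ covering constraints, so it has an optimal solution using at most $n$ states. Closing served towers adds at most $n$ switches.

## 5. Application to a family of worst-case networks

### 5.1. The networks

Take a main with junctions $1,\dots,N$, where the station arc ends at junction 1. Fix $0<\varepsilon<1/(N+1)$ and put $\delta=(N+1)\varepsilon$. The cumulative resistance up to junction $g$ is $\varepsilon^{-2g}$. This junction feeds $m_g\ge1$ towers, each through its own pipe of resistance $\varepsilon^{2-2g}$. All $A_e$ are 0 and all $H_j$ are 1. We take $m_N=1$, so the depth after merging is $N$.

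For a tower $j$ at junction $g$, we measure flows, volumes and set-points in the unit $\varepsilon^g$, and write $z_j=\varepsilon^{-g}q_j$. Let $Z_g$ be the sum of the $z_j$ at junction $g$. For such a tower,
$$L_j(q)=\sum_{h,l}\varepsilon^{h+l-2\min\{h,l,g\}}Z_hZ_l+\varepsilon^2z_j^2.$$
The exponent is 0 if $h=l\le g$, and at least 1 otherwise. Hence
$$\sum_{h\le g}Z_h^2\le L_j(q)\le\sum_{h\le g}Z_h^2+\delta|Z|^2.\tag{12}$$

Four facts follow, whatever the set-points.

- **(a)** $T^*(V)\le\sqrt{1+\delta}\,|Z(V)|$. This is the upper bound in (12).
- **(b)** Every state has $|Z|\le1$. Apply the lower bound in (12) to a tower with positive inflow at the last junction that has one.
- **(c)** If a tower at junction $g$ is starved, then $\sum_{h\le g}Z_h^2\ge1-\delta$ and $\sum_{h>g}Z_h^2\le\delta$. This follows from (1), (12) and (b).
- **(d)** Every open tower has positive inflow. Indeed, the tower used in (b) has total loss at most 1 and a positive loss in its own pipe. The loss at every junction is therefore below 1, and (1) rules out $q_j=0$.

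### 5.2. Validating the bounds

*Can other set-points do better under the threshold rule?* We size each group of towers so that it either takes nearly all the head or contains a very slow tower.

**Proposition 4.** *For $m_g=\lceil\sqrt{N-g+1}\,\rceil$, we have $\liminf_{\varepsilon\to0}\pi_{\rm thr}\ge\sqrt N$. Consequently, the supremum of $\pi_{\rm thr}$ over networks with at most $n$ towers is at least $(3n/2)^{1/3}-5/4$.*

*Proof:* Fix any set-points. Let $g^*$ be the first junction whose set-points sum to less than 1, or $g^*=N$ if there is none. Put $m=m_{g^*}$. Some tower $i$ at $g^*$ has $z_i\le1/m$ in every state. This follows from its set-point if $g^*<N$, and from (b) if $g^*=N$.

For each $g<g^*$, keep all towers at junction $g$ open during $[0,g]$. Keep tower $i$ open during $[0,T]$, where $T=g^*-1+m^2\ge N$. Keep all other towers closed, and let $V$ be the volumes delivered. By (d), each open tower reaches its volume exactly when it closes. So this schedule is the threshold rule for $V$.

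During $(g-1,g)$ with $g<g^*$, the towers upstream of $g$ are closed. Either no tower at $g$ is starved and $Z_g\ge1$, or (c) applies. In both cases $Z_g\ge1-\delta$, and (b) gives
$$|Z-\mathbf 1_g|^2\le2-2Z_g\le2\delta.$$
During the last $m^2$ time units, only tower $i$ is open, and it receives at most $m$. Therefore $|Z(V)|\le\sqrt T+N\sqrt{2\delta}$. By (a),
$$\frac{T}{T^*(V)}\ge\frac{\sqrt N}{\sqrt{1+\delta}\,(1+N\sqrt{2\delta})}.$$
The right side is independent of the set-points and tends to $\sqrt N$.

For $N=M^2$, the number of towers is $\sum_{r\le M}r(2r-1)\le\frac23(M+\frac14)^3$. Take $M=\lfloor(3n/2)^{1/3}-\frac14\rfloor$. The claim is trivial if $M=0$. ■

*Can other presets do better with scheduled gates?* With few presets, there is a scale of demand at which many valves can only be too slow or too fast.

**Proposition 5.** *Let $m_g=1$ for all $g$, so that $n=d=N$. Then*
$$\sup_\varepsilon\pi_1\ge\big(\sqrt N-\tfrac14\big)^{1/2},\qquad \sup_\varepsilon\pi_k\ge N^{1/(4k)}/\sqrt6\quad\text{for all }k\ge1.$$

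*Proof:* Fix $\gamma>\sup_\varepsilon\pi_k$. By (a), for all small $\varepsilon$ there are presets that deliver every $V$ in time at most $\gamma|Z(V)|$. A unit volume at one tower shows that $\gamma\ge1$, by (b), and that every tower has a preset of at least $1/\gamma$.

Let $0\le a<b$, and let $J$ be a set of towers with no preset in $(a,b)$. Every state satisfies
$$\sum_{j\in J}(z_j-a)\le\frac1b+\frac b4+\sqrt{N\delta}.\tag{13}$$
Indeed, a closed or unstarved tower of $J$ has $z_j\le a$ or $z_j\ge b$, hence $z_j-a\le z_j^2/b$. The first starved tower along the main, if any, has $z_j\le z_j^2/b+b/4$. The towers after it receive at most $\sqrt{N\delta}$ in total, by (c). Summing and using (b) proves (13).

*One preset.* Take $a=0$, $b=1/\gamma$, and a unit volume at every tower. Integrating (13) over the schedule gives
$$N\le\gamma\sqrt N\Big(\gamma+\frac1{4\gamma}+\sqrt{N\delta}\Big).$$
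Letting $\varepsilon\to0$ yields $\gamma^2\ge\sqrt N-\frac14$.

*General $k$.* Fix $\varepsilon$ so small that also $\gamma\sqrt{N\delta}<1/10$. For $x\in I=[N^{-1/2},1/(3\gamma^2))$, put $a=x/(2\gamma)$ and $b=3\gamma x<1$. Call a tower *bad at $x$* if it has no preset in $(a,b)$.

Fewer than $x^{-2}$ towers are bad at $x$. Otherwise, request the volume $x$ at $\lfloor x^{-2}\rfloor$ bad towers. This number is at least $0.9\,x^{-2}$, since $x<1/3$. The request is met in time at most $\gamma$, so integrating (13) gives
$$\frac9{20x}\le\gamma\Big(\frac5{4b}+\sqrt{N\delta}\Big)<\frac5{12x}+\frac1{10}.$$
This is false for $x<1/3$.

Since $\int_Ix^{-2}\,dx/x\le N/2$, some tower is bad on a set of measure at most $1/2$ for $dx/x$. Its largest preset is at least $1/\gamma>b$, so it never lies in $(a,b)$. Any other preset $r$ lies in $(a,b)$ only for $x\in(r/(3\gamma),2\gamma r)$, a set of measure $\ln(6\gamma^2)$. Hence
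$$\ln\frac{\sqrt N}{3\gamma^2}\le\frac12+(k-1)\ln(6\gamma^2),$$
which also holds if $I$ is empty. As $3\sqrt e<6$, we obtain $\sqrt N\le(6\gamma^2)^k$. ■

### 5.3. Evaluating the gains

Table 1 combines Propositions 2–5 with the inequality $D\le d$.

| Rule | Networks | Lower bound | Upper bound |
|---|---|---|---|
| Threshold | at most $n$ towers | $(3n/2)^{1/3}-5/4$ | $(3n/2)^{1/3}+O(n^{1/6})$ |
| Scheduled, one preset | depth at most $d$ | $(\sqrt d-1/4)^{1/2}$ | $d^{1/4}+O(d^{1/8})$ |
| Scheduled, $k$ presets | depth at most $d$ | $d^{1/(4k)}/\sqrt6$ | $3d^{1/(4k)}+20$ |

Table 1: Worst-case prices. The last two rows also hold with the number of towers in place of the depth.

*Value of scheduling.* By Propositions 1 and 4, the worst-case price of the threshold rule at depth $d\ge4$ is exactly $\sqrt d$. If only the depth is limited, set-points therefore do not help this rule in the worst case. With scheduled gates they reduce the price to about $d^{1/4}$, and $\Theta(\log d)$ presets are necessary and sufficient for a bounded price.

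*Value of overbooking.* One might require that the network can honor all set-points at once, that is, $u\in K$. If such set-points achieve ratio $\gamma$, the volumes $c_j\mathbf 1_j$ force $c\le\gamma u$, so $\gamma\ge T^*(c)$. This tends to $n$ when the heads are equal and the pipe losses become negligible beside those of the station. Good set-points must in general promise more than the network can deliver simultaneously.

*Small networks.* The lower-order terms matter at the size of FRD. With at most 16 towers, Proposition 1 gives the better upper bound, namely 4. Proposition 4 with $N=7$ uses exactly 16 towers and shows that the worst case is at least $\sqrt7\approx2.65$. We make no numerical claim about FRD itself.

## 6. Conclusion and future works

For a fixed pump group and constant inlet heads, well-chosen seasonal set-points reduce the worst-case loss against the convex model from $\sqrt n$ to about $(3n/2)^{1/3}$ under threshold control, and to about $n^{1/4}$ with scheduled gates. They are computed from the pipe, pump and elevation data alone. No other choice improves either leading term.

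Several extensions remain open. A station that varies its number of pumps needs set-points that suit several sets $K$ at once, and towers fed from below make $K$ depend on the water levels. With unequal elevations, one could also compare with a stronger benchmark that closes the high towers to pump at lower pressure. Finally, our proofs rely on each tower having a single path, so looped networks require a different argument.
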